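\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{property}{Property}[section]
\newtheorem{assumption}{Assumption}
\newtheorem*{restateA}{Theorem 5.1}
\newtheorem*{restateB}{Proposition 5.1}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\SM}{\mathcal{SM}}
\newcommand{\one}{\mathbf{1}}

\title{Robustness to Replication in a Data Market:\\ A Proof by Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal, Dahleh and Sarkar divide the revenue of a data market by sampling
marginal contributions and discounting features that resemble one another.
Their central theorem says that this rule does not reward a seller for listing
copies of her data. We give a short proof from two facts: (i) deleting a
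seller's other copies from a random ordering leaves a random ordering, and
cannot lower the contribution of the remaining copy; (ii) her total payment is
a single average of bounded independent variables. The proof uses no formula
for the Shapley value and no counting. It covers the original algorithm with the
original constants, and with fewer samples. We also show that the most literal
reading of the original statement is false, and make precise the reading that
holds.
\end{abstract}

\section{Introduction}

\noindent\textbf{Which Theorem?}
The marketplace of Agarwal, Dahleh and Sarkar \cite{ads} comes with four
theorems. Three are applications of Myerson's payment rule, Multiplicative
Weights and Hoeffding's inequality, and we do not revisit them. We take the
main theorem to be the fourth, \cite[Theorem 5.4]{ads}, which concerns the
fairness notion introduced in that paper. It says that the rule
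SHAPLEY-ROBUST, run for $M$ sellers with penalty rate $\lambda=\log 2$ and with
\begin{equation}\label{eq:oldK}
K\ \ge\ \frac{M\log(2/\delta)}{2(\epsilon/3)^2}
\end{equation}
samples per feature, is $\epsilon$-robust to replication with probability
$1-\delta$. It adds that Shapley's symmetry, zero element and additivity
conditions hold to within $\epsilon$.

\medskip
\noindent\textbf{Where is the Difficulty?}
A seller who lists her feature $c$ times is paid $c$ times, each time with an
extra discount of $2^{1-c}$. As $c\,2^{1-c}\le1$, it is enough to show that one
copy earns no more, before the discount, than the original did. This compares
two games with different numbers of players, whose Shapley formulas have
different coefficients. We compare single orderings instead, so the
coefficients never appear.

\subsection{Overview of Contributions}

\noindent\textbf{A Short Proof.}
Theorem \ref{thm:main} gives robustness and the three Shapley conditions. The
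only outside result in its proof is Hoeffding's inequality. The same argument
shows that: (i) in expectation, listing once is a dominant strategy, for every
$K$; (ii) the dependence on $M$ in \eqref{eq:oldK} can be made logarithmic.

\medskip
\noindent\textbf{A Precise Statement.}
The wording in \cite{ads} also admits readings that we do not prove, because
they are false (Proposition \ref{prop:limits}). Three points must be fixed:
(i) a seller's payments with and without her copies are compared with the other
sellers' listings held fixed, a proviso we remove for submodular gains;
(ii) symmetry concerns sellers who bear the same similarity discount;
(iii) additivity concerns sums of gains, as in Shapley's axiom, and not sums of
label vectors.

\subsection{Motivating Example with Three Sellers}

Suppose seller $A$ lists copies $A_1,A_2$ next to sellers $B$ and $C$, and we
sample the contribution of $A_1$. In the ordering $B,A_1,C,A_2$, it contributes
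just what it does in $B,A_1,C$. In the ordering $B,A_2,A_1,C$, it contributes
nothing, which is again at most what it contributes in $B,A_1,C$.
\emph{So deleting $A_2$ turns a sample from the replicated market into a sample
from the honest market that is at least as large.}

\subsection{Literature Review}

\noindent\textbf{The Original Argument.}
The only earlier proof we know is in \cite[Appendix C]{ads}. It is a chain of
seven steps, three of which invoke a separate theorem on approximating Shapley
values. Its step (d) bounds the value of each of $c$ copies by $1/c$ times the
original value. This fails in \cite[Example 3.1]{ads}, where $1/3>1/4$. The
chain needs only the bound without the factor $1/c$, which is argued in
\cite[Appendix E]{ads} by a count with binomial coefficients. Deletion replaces
that count, and averaging over all of a seller's copies at once replaces the
passage between sampled and exact values. The inequality $c\,2^{1-c}\le 1$ and
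the use of Hoeffding's inequality are taken from \cite{ads}.

\medskip
\noindent\textbf{Random Orderings.}
Restricting an ordering to fewer players is a classical device. It underlies
the population monotonicity of the Shapley value in convex games
\cite{sprumont,rosenthal}, and our treatment of submodular gains is that
argument with the sign reversed. What we add is the remark that monotonicity
suffices when the deleted players are copies of the player being paid.
Hoeffding bounds for sampled orderings, and the union bound that gives a
logarithm in $M$, are standard \cite{maleki,jia}.

\medskip
\noindent\textbf{Other Robust Payment Rules.}
Han et al.\ \cite{han} analyze replication for semivalues of submodular games
through their explicit coalition weights. Ohrimenko et al.\ \cite{ohrimenko}
deter it with participation fees, Falconer et al.\ \cite{falconer} by
redefining the worth of a coalition, and Burnat and Davidson \cite{burnat} by
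merging duplicates before valuation. These guarantees concern other rules than
the one studied here. Unanimity games, which supply our counterexamples, play a
similar role in \cite{burnat}.

\section{The Model - Sellers and Listings}

\noindent\textbf{Sellers.}
Seller $m\in[M]$ owns a feature $X_m\in\mathbb{R}^T$. These are the features as
handed to the payment rule. A prediction task, a learning algorithm and an
accuracy measure determine the \emph{gain} $v(S)\in[0,1]$ of each set $S$ of
sellers. Write
\[
\Delta_m(S)=v(S\cup\{m\})-v(S),
\]
so that $\Delta_m(S)=0$ when $m\in S$. The gain is \emph{submodular} if
$\Delta_m(S)\le\Delta_m(S')$ whenever $S'\subseteq S\subseteq[M]\setminus\{m\}$.

\medskip
\noindent\textbf{Listings.}
Under a \emph{profile} $c\in\{1,2,\dots\}^M$, seller $m$ submits $c_m$
listings, each an exact copy of $X_m$. The honest profile is
$\one=(1,\dots,1)$. We write $c^{(m)}$ for $c$ with its $m$-th entry reset
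to $1$. The total share paid to the listings of $m$ is $R_m(c)$, and
$\psi(m)=R_m(\one)$ is her share in the honest market.

\medskip
\noindent\textbf{Similarity.}
A similarity metric is a function $\SM$ with values in $[0,1]$ such that
$1-\SM$ is a metric on $\mathbb{R}^T$. In particular $\SM(X,X)=1$.

\section{Desirable Properties of Revenue Division}

The following correspond to Property 3.4 and to Conditions 2--4 of
Property 3.3 in \cite{ads}.

\begin{property}[Robustness to Replication]\label{p:robust}
At the profile $c$, every seller $m$ has
$R_m(c)\le R_m(c^{(m)})+\epsilon$.
\end{property}

When only $m$ replicates, her inequality reads $R_m(c)\le\psi(m)+\epsilon$. The
property asks for the same protection however many copies her rivals list.

\begin{property}[Shapley Conditions]\label{p:fair}
In the honest market:
\begin{enumerate}
\item \textbf{Symmetry}: $|\psi(m)-\psi(m')|\le\epsilon$ if exchanging $m$ and
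$m'$ leaves $v$ unchanged and $\sum_j\SM(X_m,X_j)=\sum_j\SM(X_{m'},X_j)$.
\item \textbf{Zero Element}: $\psi(m)=0$ if $\Delta_m$ is identically zero.
\item \textbf{Additivity}: given two other tasks with gains $v',v''$ such that
$v=v'+v''$, their shares satisfy
$|\psi(m)-\psi'(m)-\psi''(m)|\le\epsilon$ for all $m$.
\end{enumerate}
\end{property}

\section{Payment-Division Construction}

We recall SHAPLEY-ROBUST \cite[Algorithms 2 and 3]{ads} with $\lambda=\log2$.

\noindent\rule{\linewidth}{.2pt}
For each listing $\ell$:
\begin{enumerate}
\item Draw $K$ fresh, independent, uniformly random orderings of all listings.
\item Let $D_{\ell,k}$ be the increase in gain when $\ell$ joins its
predecessors in the $k$-th ordering.
\item Pay $\ell$ the share $2^{-s}\cdot\frac1K\sum_k D_{\ell,k}$, where $s$ is
the sum of its similarities to all other listings.
\end{enumerate}
\noindent\rule{\linewidth}{.2pt}

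All listings of seller $m$ have the same discount $2^{-s}$. Her total share is
therefore
\begin{equation}\label{eq:total}
R_m(c)=\frac{1}{c_mK}\sum_{\ell\text{ of }m}\ \sum_{k=1}^K W_m(c)\,D_{\ell,k},
\qquad
W_m(c)=c_m2^{1-c_m}\prod_{j\ne m}2^{-c_j\SM(X_m,X_j)} .
\end{equation}
Since $n\le2^{n-1}$ for every positive integer $n$, and $\SM\ge0$,
\begin{equation}\label{eq:weights}
0<W_m(c)\le W_m(c^{(m)})\le W_m(\one)\le1 .
\end{equation}

\section{Main Results}

\subsection{Assumptions.}
Both assumptions come from \cite{ads}, and apply to every task considered.

\begin{assumption}[Copies Add Nothing]\label{a:copies}
The gain of a set of listings is $v(S)$, where $S$ is the set of their owners.
\end{assumption}

\begin{assumption}[Shares are Non-Negative]\label{a:mono}
$\Delta_m(S)\ge0$ for all $m$ and $S$.
\end{assumption}

\begin{remark}
The first is Assumption 2 of \cite{ads}. The second is equivalent to the
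requirement in \cite[Section 2.3]{ads} that the rule output shares in $[0,1]$,
a range which the sampling analysis there also uses. Indeed, if
$\Delta_m(S)<0$, then with positive probability all $K$ orderings put exactly
$S$ before $m$, and her share is negative.
\end{remark}

\subsection{Robustness and Fairness.}

\begin{thm}\label{thm:main}
Let Assumptions \ref{a:copies} and \ref{a:mono} hold. Fix $\epsilon>0$,
$\delta\in(0,1)$ and any profile $c$. Suppose $K$ satisfies \eqref{eq:oldK}, or
$K\ge2\epsilon^{-2}\log(10M/\delta)$. Then with probability at least
$1-\delta$, Properties \ref{p:robust} and \ref{p:fair} hold and, if $v$ is
submodular, $R_m(c)\le\psi(m)+\epsilon$ for all $m$.
\end{thm}

The sample size does not depend on the number of copies. The runs being
compared may be independent or may share their randomness in any way. The proof
is in Appendix \ref{app:main}.

\subsection{Limits of the Guarantee.}

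\begin{prop}\label{prop:limits}
Even with $K$ as in \eqref{eq:oldK}, Theorem \ref{thm:main} becomes false after
any one of these changes: (i) dropping submodularity from its last clause;
(ii) dropping the equal similarity sums from Symmetry; (iii) adding label
vectors instead of gains in Additivity; (iv) dropping Assumption \ref{a:mono}.
\end{prop}

Changes (i)--(iii) give the literal wording of \cite{ads}. The cause of (i) is
that a rival's copies arrive early in a random ordering, which helps a seller
whose data complements them. The examples are in Appendix \ref{app:limits}.

\begin{remark}
A small change to the rule, in the spirit of \cite{burnat}, removes obstacle
(i). Order only the distinct feature vectors, and pay each listing its discount
times the sample average of its vector. These averages do not depend on $c$.
Hence, with the same random orderings, \eqref{eq:weights} gives
$R_m(c)\le\psi(m)$ for every $m$, $c$ and $K$.
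\end{remark}

\section{Conclusion}

\noindent\textbf{Technical contribution.}
The robustness of SHAPLEY-ROBUST can be read off one ordering at a time.
Deletion compares the samples, and \eqref{eq:weights} controls both the mean and
the range of a seller's total payment.

\medskip
\noindent\textbf{Future Work.}
Like \cite{ads}, we treat exact copies. A noisy copy can still contribute after
another has arrived, and it would be useful to bound that contribution in terms
of $\SM$.

\begin{thebibliography}{99}
\bibitem{ads} A. Agarwal, M. Dahleh and T. Sarkar. A marketplace for data: An
algorithmic solution. In \emph{ACM EC}, 2019. arXiv:1805.08125.
\bibitem{burnat} F. A. D. Burnat and B. I. Davidson. Quotient semivalues for
false-name-resistant data attribution. arXiv:2605.07663, 2026.
\bibitem{falconer} T. Falconer, J. Kazempour and P. Pinson. Towards
replication-robust analytics markets. arXiv:2310.06000, 2023.
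\bibitem{han} D. Han, M. Wooldridge, A. Rogers, O. Ohrimenko and
S. Tschiatschek. Replication robust payoff allocation in submodular cooperative
games. arXiv:2006.14583, 2020.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.
\bibitem{jia} R. Jia et al. Towards efficient data valuation based on the
Shapley value. In \emph{AISTATS}, 2019. arXiv:1902.10275.
\bibitem{maleki} S. Maleki, L. Tran-Thanh, G. Hines, T. Rahwan and A. Rogers.
Bounding the estimation error of sampling-based Shapley value approximation.
arXiv:1306.4265, 2013.
\bibitem{ohrimenko} O. Ohrimenko, S. Tople and S. Tschiatschek. Collaborative
machine learning markets with data-replication-robust payments.
arXiv:1911.09052, 2019.
\bibitem{rosenthal} E. C. Rosenthal. Monotonicity of the core and value in
dynamic cooperative games. \emph{Int. J. Game Theory} 19:45--57, 1990.
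\bibitem{sprumont} Y. Sprumont. Population monotonic allocation schemes for
cooperative games with transferable utility. \emph{Games Econ. Behav.}
2:378--394, 1990.
\end{thebibliography}

\appendix
\section{Robustness and Fairness - Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{restateA}
Let Assumptions \ref{a:copies} and \ref{a:mono} hold. Fix $\epsilon>0$,
$\delta\in(0,1)$ and any profile $c$. Suppose $K$ satisfies \eqref{eq:oldK}, or
$K\ge2\epsilon^{-2}\log(10M/\delta)$. Then with probability at least
$1-\delta$, Properties \ref{p:robust} and \ref{p:fair} hold and, if $v$ is
submodular, $R_m(c)\le\psi(m)+\epsilon$ for all $m$.
\end{restateA}

We use Hoeffding's inequality \cite{hoeffding}: for $t>0$, an average of $n$
independent variables with values in $[0,\rho]$ differs from its mean by more
than $\rho t$ with probability at most $2e^{-2nt^2}$.

\begin{proof}
\textbf{The claims hold in expectation, with $\epsilon=0$.}
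Fix a listing $\ell$ of seller $m$. In a uniform ordering of the listings
of $c$, let $P$ be the set of sellers with a listing before $\ell$. Delete the
other listings of $m$. What remains is a uniform ordering for $c^{(m)}$, in
which the sellers before $\ell$ are $P\setminus\{m\}$. Now
\[
0\le\Delta_m(P)\le\Delta_m(P\setminus\{m\}),
\]
because the two terms coincide if $m\notin P$, and the first is zero if
$m\in P$. Hence
\[
\Ex R_m(c)\stackrel{(a)}{=}W_m(c)\,\Ex\Delta_m(P)
\stackrel{(b)}{\le}W_m(c^{(m)})\,\Ex\Delta_m(P\setminus\{m\})
\stackrel{(a)}{=}\Ex R_m(c^{(m)}),
\]
where (a) uses \eqref{eq:total} and Assumption \ref{a:copies}, and (b) uses
\eqref{eq:weights}. If $v$ is submodular, also delete all but one fixed listing
of each other seller. This leaves a uniform ordering for $\one$ and only
shrinks the set before $\ell$, so in the same way $\Ex R_m(c)\le\Ex\psi(m)$.

In the honest market, $\Ex\psi(m)=W_m(\one)\,\Ex\Delta_m(P)$. This is linear
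in $v$, which gives Additivity. Under the hypothesis of Symmetry the two
weights agree, and exchanging $m$ and $m'$ in the ordering shows that the two
expected contributions agree. If $\Delta_m\equiv0$, every sample is zero, so
Zero Element holds surely.

\medskip
\noindent\textbf{The shares are close to their expectations.}
Let $\rho=v([M])-v(\emptyset)\le1$, and suppose
$K\ge2\epsilon^{-2}\log(10M/\delta)$. By \eqref{eq:total}, \eqref{eq:weights}
and Assumption \ref{a:mono}, a seller's total share at any profile is an
average of at least $K$ independent variables in $[0,\rho]$. It is thus within
$\rho\epsilon/2$ of its mean, except with probability
$2e^{-K\epsilon^2/2}\le\delta/(5M)$. The same holds for the gains $v',v''$,
whose ranges satisfy $\rho'+\rho''=\rho$. Take a union bound over the $5M$
shares
\[
R_m(c),\quad R_m(c^{(m)}),\quad\psi(m),\quad\psi'(m),\quad\psi''(m).
\]
With probability at least $1-\delta$, each comparison of two shares is then off
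by at most $\rho\epsilon\le\epsilon$, and Additivity by at most
$(\rho+\rho'+\rho'')\epsilon/2\le\epsilon$.

Finally, for $M\ge2$ condition \eqref{eq:oldK} implies the bound on $K$ just
used, since $2^{9M/4}\ge10M$. For $M=1$ the claims hold surely, since the
honest market has just one ordering and $R_1(c)\le\rho=\psi(1)$.
\end{proof}

\section{Limits of the Guarantee}\label{app:limits}

This appendix is not used in the proof of Theorem \ref{thm:main}.

\begin{restateB}
Even with $K$ as in \eqref{eq:oldK}, Theorem \ref{thm:main} becomes false after
any one of these changes: (i) dropping submodularity from its last clause;
(ii) dropping the equal similarity sums from Symmetry; (iii) adding label
vectors instead of gains in Additivity; (iv) dropping Assumption \ref{a:mono}.
\end{restateB}

\begin{proof}
Shares converge in probability to their means as $K\to\infty$, and $\epsilon$
may be arbitrarily small. So it is enough to violate each claim in expectation.
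Unless stated otherwise, distinct vectors have similarity $0$.

Take the eight points of $\{-1,1\}^3$ as both training and test rows. Let
$X_1,X_2,X_3$ be the coordinates, and let the label $Y$ be their product. On
each row, the learner predicts the average label of the rows that agree with it
on the supplied features. The gain is the positive part of one minus the mean
squared error. Then $v(\{1,2,3\})=1$, and $v(S)=0$ for all other $S$. Both
assumptions hold, and $\Ex\psi(m)=1/3$ for each $m$.

(i) Let $c=(1,2,1)$. Seller 1 contributes exactly when she follows seller 3 and
at least one listing of seller 2. By inclusion--exclusion,
\[
\Ex R_1(c)=\tfrac13+\tfrac13-\tfrac14=\tfrac5{12}>\tfrac13 .
\]

(ii) Raise the similarity of $X_1$ and $X_3$ to $1/2$. All non-zero values of
$1-\SM$ are $1/2$ or $1$, so it is still a metric. Exchanging sellers 1 and 2
leaves $v$ unchanged, but $\Ex\psi(1)=1/(3\sqrt2)$ and $\Ex\psi(2)=1/3$.

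(iii) The labels $Y$ and $-Y$ each give every seller the expected share $1/3$.
Their sum is the zero vector, for which the gain is constant and all shares
are $0$.

(iv) Take instead two sellers with distinct features, $v(\{1\})=v(\{2\})=1$ and
$v(\emptyset)=v(\{1,2\})=0$. Then $\Ex\psi(1)=0$. At $c=(2,1)$, a listing of
seller 1 contributes $1$ if it comes first, $-1$ if its only predecessor is
seller 2, and $0$ otherwise. Since $W_1(c)=1$, we get
$\Ex R_1(c)=\frac13-\frac16>0$.
\end{proof}

\end{document}
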